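# Complexity of response problems under local constraints: what makes perfect matchings easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a response problem, a leader and a follower share the items of a combinatorial optimization problem, and the leader tries to make the follower pick all mandatory and no forbidden items. Buchheim, Duer, Ley, Merkert, and Muluk showed that the complete version, where the whole reaction is prescribed, is tractable for perfect matchings but NP-hard for maximum-weight matchings. We ask which other conditions at the vertices of a graph keep it tractable, and we answer this for every set of Boolean constraints. Assume P ≠ NP. Apart from two degenerate families, the tractable constraints are exactly those given by parity equations and equations with coefficients ±1 on disjoint sets of items. With neutral items, only the degenerate families remain tractable. When items may occur in any number of constraints, we determine the exact complexity: the complete response problem is in P or is complete for one of NP, coNP, DP, and $\Sigma_2^p$, and all five cases occur.

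## 1 Introduction

A bilevel problem has two players who move one after the other. In a *partitioned-items* problem, each of them owns part of the ground set of a combinatorial problem. The leader picks some of her items, and the follower completes her choice to a feasible solution in the way that is best for him. Hardness is known for individual underlying problems, such as assignments [6], spanning trees [2], and independent sets [12].

In a *response problem*, the leader has no objective. She only wants the reaction to contain the mandatory items and avoid the forbidden ones, and all other follower's items are neutral. The problem is *complete* if no item is neutral. Buchheim, Duer, Ley, Merkert, and Muluk [1] found that the complete response problem is in P for perfect matchings and NP-complete for maximum-weight matchings. The two underlying problems are equivalent at a single level, and they differ only in the condition at each vertex: exactly one edge, or at most one.

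In this paper, we allow arbitrary conditions at the vertices and ask which of them give an easy response problem. This covers $f$-factors, $T$-joins, edge covers, and general factors. Since a vertex may force its edges to be equal, it also covers independent sets, closures, linear codes, and set partitioning. Theorem 3.1 decides tractability for every set of conditions. It shows that the algorithm for perfect matchings extends to exact-degree and parity constraints in bidirected graphs and, degenerate cases aside, no further.

Our model is Schaefer's classification of satisfiability problems [16]. Similar classifications exist for optimization with arbitrary weights [9] and for abduction [13], but we know of none for response or partitioned-items problems. Feder [4] initiated the study of constraint problems in which each variable occurs at most twice, and showed that constraints other than delta-matroids can overcome this bound. We adapt his idea. Feasibility is tractable for even delta-matroids [10], whereas we know of no published polynomial algorithm for arbitrary ones. Our dichotomy does not need one. Finally, the meta-theorems of [7, 8] lift many NP-hard problems to $\Sigma_2^p$-complete interdiction and regret problems. Complete response problems are less uniform: set packing gives a $\Sigma_2^p$-complete problem, but set partitioning only a DP-complete one.

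Section 2 contains the definitions and two general tools. Section 3 proves the classification, and Section 4 summarizes it. Lemmas that concern only Boolean relations are proved in the appendix.

## 2 Response Problems with Local Constraints

A *relation* is a non-empty set $R\subseteq\{0,1\}^k$. Every set $\Gamma$ of relations, finite or not, defines an underlying problem. We identify sets with their incidence vectors.

> **Factor($\Gamma$)**
>
> **Given:** Items $I$, weights $c\colon I\to\mathbb Q$, and constraints $R(i_1,\dots,i_k)$ on distinct items, where $R\in\Gamma$ is given as a list of tuples. Each item occurs in at most two constraints.
>
> **Goal:** Maximize $c$ over the family $\mathcal F$ of all subsets of $I$ that satisfy every constraint.

Thus constraints are vertices and items are edges. Parallel edges and edges with fewer than two ends are allowed.

**Response problems.** We use the notation of [1]. The leader owns $I_\ell\subseteq I$. The follower owns $I_f=I\setminus I_\ell$ and has weights $d\colon I_f\to\mathbb Q$. A *reaction* to $X\subseteq I_\ell$ is a set $Y\subseteq I_f$ with $X\cup Y\in\mathcal F$. It is *optimal* if it maximizes $d$ among the reactions to $X$.

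> **RP($\Gamma$)**
>
> **Given:** Constraints as above, a partition $I=I_\ell\,\dot\cup\, I_f$, weights $d$, and a partition of $I_f$ into forbidden items $I_0$, mandatory items $I_1$, and neutral items $I_*$.
>
> **Goal:** Decide whether some $X\subseteq I_\ell$ has an optimal reaction $Y$ with $I_1\subseteq Y\subseteq I_1\cup I_*$.

We write CRP($\Gamma$) for the complete case $I_*=\emptyset$, in which we call $I_1$ the *target*. The partitioned-items problem B($\Gamma$) asks whether $c(X\cup Y)$ reaches a given threshold for some $X$ and some optimal reaction $Y$. It contains RP($\Gamma$) as a special case.

All three problems are in NP with an oracle for Factor($\Gamma$) [1, Theorem A.2], since one can guess $X$ and $Y$ and test optimality. So they lie in $\Sigma_2^p$, and in NP if Factor($\Gamma$) is polynomial-time solvable. Ties are broken in the leader's favor. The pessimistic rule gives the same complexity [1, Corollary 2.1 and Proposition A.1].

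**Relations.** Let $s\oplus A$ be the tuple $s$ with the coordinates in $A$ flipped. A *move* at $s\in R$ is a non-empty set $A$ with $s\oplus A\in R$. It is *minimal* if it contains no other move at $s$. We call $R$

- *rectangular* if, at every $s\in R$, the union of two disjoint moves is a move;
- a *delta-matroid* if, for every move $C$ at any $s\in R$ and every $u\in C$, there is a move $A$ at $s$ with $u\in A\subseteq C$ and $|A|\le2$;
- *affine* if it is defined by linear equations modulo 2, and *2-affine* if equations in at most two variables suffice;
- a *lattice* if it is closed under coordinatewise $\wedge$ and $\vee$;
- *thin* if it is a product of relations of arity at most two.

We say that $\Gamma$ has one of these properties if all its relations do, and that $\Gamma$ is *degenerate* if it is 2-affine or thin. Rectangularity is a known notion: it is invariance under the first partial Maltsev operation of [11].

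*Example 2.1.* The 0/1 solutions of linear equations, over $\mathbb Z$ or modulo 2, form a rectangular relation, because the effects of disjoint flips add up. This includes all affine relations and "exactly one". For arity at least three, "exactly one" and "at most one" are both delta-matroids that are not thin. The latter is not rectangular, as two single flips at the zero tuple show.

The argument for perfect matchings in [1, Theorem 3.3] has the following general form.

**Proposition 2.2.** *If $\Gamma$ is rectangular, then CRP($\Gamma$) is in DP and can be solved with two calls to an oracle for Factor($\Gamma$). If $\Gamma$ is affine, it is in coNP.*

*Proof.* Let $\mathcal X=\{X\subseteq I_\ell\mid X\cup I_1\in\mathcal F\}$. Suppose that $X,X'\in\mathcal X$ and $X\cup Y\in\mathcal F$. The sets $X\triangle X'$ and $I_1\triangle Y$ are disjoint, so rectangularity of each constraint gives $X'\cup Y\in\mathcal F$. Hence all members of $\mathcal X$ have the same reactions.

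The answer is therefore yes if and only if $\mathcal X\neq\emptyset$ and no $X\in\mathcal X$ has a reaction $Y$ with $d(Y)>d(I_1)$. The first condition is in NP and the second is in coNP. With items fixed by large weights, one oracle call finds some $X\in\mathcal X$, and another finds an optimal reaction to it. For affine $\Gamma$, Gaussian elimination decides the first condition. ∎

**Gadgets.** A set of relations *implements* $S(z_1,\dots,z_k)$ if $S$ is the projection of the solution set of a system of constraints over it. In this system, coordinates may be fixed to constants, each $z_j$ occurs at most once, and each auxiliary item occurs at most twice.

The follower's weights provide more. A *face* of $R$ is the set of maximizers of an integral linear function on $R$. A relation is *available* if it arises from $\Gamma$ by finitely many steps of implementing and taking faces.

**Lemma 2.3.** *A polynomial transformation to CRP($\Gamma$) may use the following, for finitely many fixed relations:*

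*(a) constants in any constraint;*

*(b) implemented relations on leader's items only;*

*(c) available relations on follower's items only, provided that the target satisfies them.*

*A transformation to RP($\Gamma$) may use implemented relations on arbitrary items.*

*Proof.* In each step, take $K>\sum_i|d(i)|$ for the current weights $d$.

(a) Replace each constant 1 by a new mandatory item of weight $K$, and each constant 0 by a new forbidden item of weight $-K$. The desired reactions respect all constants. Any reaction that respects them is better than any that does not.

(b) Give the auxiliary items to the leader.

(c) We undo the derivation step by step. For an implementation, give the auxiliary items to the follower with weight zero, and extend the target to a solution of the implementing system. For a face of $R$ defined by $w$, replace it by $R$ and add $Kw$ to the weights of its items. Reactions that stay in all these faces receive the same additional value as the target. All other reactions become worse than the target.

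For RP($\Gamma$), make the auxiliary items neutral with weight zero, and treat constants as in (a). ∎

Let $\mathrm{EQ}_3=\{000,111\}$ and $\mathrm{NEQ}=\{01,10\}$. The occurrences of an item can be replaced by copies with the same owner and status, tied together by a tree of $\mathrm{EQ}_3$ constraints. One copy carries the weight. So if $\mathrm{EQ}_3$ is implemented, we may ignore the bound on occurrences. If it is only available, we may still ignore the bound for the follower's items in complete instances.

## 3 Factor Response Problems

We can now state the classification. Table 1 in Section 4 gives examples for each case.

**Theorem 3.1.** *If $\Gamma$ is degenerate, then CRP($\Gamma$) and RP($\Gamma$) are in P. Otherwise, the following holds.*

1. *Suppose that all relations in $\Gamma$ are delta-matroids.*
   - *If $\Gamma$ is rectangular, then CRP($\Gamma$) is in P and RP($\Gamma$) is NP-complete.*
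   - *If not, both problems are NP-hard.*
2. *Suppose that some relation in $\Gamma$ is not a delta-matroid.*
   - *If $\Gamma$ is rectangular, then RP($\Gamma$) is $\Sigma_2^p$-complete. CRP($\Gamma$) is coNP-complete if $\Gamma$ is affine, and DP-complete otherwise.*
   - *If not, both problems are NP-complete if $\Gamma$ consists of lattices, and $\Sigma_2^p$-complete otherwise.*

*Every statement about RP($\Gamma$) also holds for B($\Gamma$).*

The theorem combines Proposition 3.2 and Theorems 3.3 and 3.5–3.9 with the upper bounds from Section 2. We begin with the degenerate case.

**Proposition 3.2.** *If $\Gamma$ is degenerate, then B($\Gamma$) is in P.*

*Proof.* If $\Gamma$ is 2-affine, the items split into independent components with at most two solutions each. Each component is solved by inspection.

If $\Gamma$ is thin, split every constraint into its factors. The binary factors arrange the items in paths and cycles. Deleting the leader's items leaves segments that are each adjacent to at most two of them. For every segment and all values of its neighbors, dynamic programming finds a reaction that maximizes $(d,c)$ lexicographically, if a reaction exists. The leader is left with a sum of unary and binary functions on paths and cycles, which a second dynamic program maximizes. ∎

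Our hardness proofs start from the following problems.

- *Bounded SAT:* each clause has two or three literals, and each variable occurs twice positively and once negatively. This is NP-complete [20].
- *Monotone SAT:* each clause has only positive or only negative literals. This is NP-complete [5].
- *∃∀-SAT:* given $\varphi(x,y)$ in CNF with three literals per clause, decide whether $\varphi(x,\cdot)$ is unsatisfiable for some $x$. This is $\Sigma_2^p$-complete [18].
- *SAT–UNSAT:* given two 3-CNF formulas, decide whether the first is satisfiable and the second is not. This is DP-complete [14].

### 3.1 Complete Response Setting

We first describe the tractable constraints explicitly. The graph argument in the proof is related to Sumner's characterization of randomly matchable graphs [19].

**Theorem 3.3.** *A relation is a rectangular delta-matroid if and only if it is defined by equations on pairwise disjoint sets of coordinates, each of the form*
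$$\sum_i\pm x_i=b\qquad\text{or}\qquad\sum_i x_i\equiv b\pmod 2 .$$
*If $\Gamma$ consists of such relations, then Factor($\Gamma$) and CRP($\Gamma$) are polynomial-time solvable.*

*Proof.* Such equations define a rectangular relation, as in Example 2.1. In any move, a flipped coordinate that occurs in an equation is compensated by another flipped coordinate of that equation. So the relation is a delta-matroid.

Conversely, let $R$ be a rectangular delta-matroid and fix $s\in R$. The minimal moves at $s$ have size at most two. By Lemma A.1, the moves at $s$ are exactly their disjoint unions. A coordinate that is a move by itself is therefore unconstrained. Let $G$ be the graph on the other coordinates whose edges are the minimal moves of size two.

If $a,u,v,b$ is a path in $G$, then $\{a,u,v,b\}$ and $\{u,v\}$ are moves. By Lemma A.1, $ab$ is an edge. By induction, every path of odd length has adjacent ends, so each bipartite component is complete bipartite.

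In a non-bipartite component, a shortest odd cycle is a triangle. Extend it to a maximal clique $Q$, and suppose that $a\notin Q$ is adjacent to $u\in Q$. For each $b\in Q\setminus\{u\}$ there is a path $a,u,v,b$ with $v\in Q$, so $a$ is adjacent to $b$. This contradicts maximality. Hence the component is complete.

In a complete component, the disjoint unions of edges are the even sets, which gives a parity equation. In a complete bipartite component, they are the sets that meet both sides equally often, which gives an equation with coefficients $\pm1$.

These equations can be computed from the list of tuples. Write each parity equation as $\sum x_i-2z=b$ with a new bounded integer variable $z$. Then Factor($\Gamma$) becomes an integer program with bounded variables in which the absolute values in each matrix column sum to at most 2. Such programs are polynomial-time solvable by the theorem of Edmonds and Johnson [3]; see [17, Chapter 36]. Proposition 2.2 completes the proof. ∎

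When rectangularity fails, the leader can take an option away from the follower while keeping the target feasible. We turn this into a gadget.

A *$(\beta,\tau)$-sensor* is a part of a complete instance with zero weights. It meets the rest of the instance only in a leader's item $x$, its *input*, and a follower's item $y$ with target value $\tau$, its *port*. Both occur once in the sensor. A setting of the leader's items in the sensor is *admissible* if, together with the target, it satisfies the sensor's constraints. The port is then *open* if the follower can also satisfy these constraints with $y\ne\tau$, and *closed* otherwise. We require two properties:

- There is an admissible setting with $x=\beta$, and every such setting leaves the port open.
- Some admissible setting with $x\neq\beta$ closes the port.

We say that $x=\beta$ *forces* the port open.

**Lemma 3.4.** *Suppose that $\Gamma$ is not rectangular. If $\Gamma$ consists of lattices, then $(0,1)$- and $(1,0)$-sensors exist. Otherwise, NEQ is available and sensors of all four types exist.*

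*Proof.* A *corner* of $R$ is a triple $(s,A,B)$ where $A$ and $B$ are disjoint moves at $s\in R$ whose union is not a move. Choose a corner in $\Gamma$ with $|A|+|B|$ minimum. We make two observations.

First, $A$ and $B$ are minimal moves. If $A'\subsetneq A$ were a move at $s$, then $s\oplus A'\oplus B\in R$ by the choice of the corner. But then $(s\oplus A',A\setminus A',B)$ would be a smaller corner. The argument for $B$ is the same.

Second, no $B'\subseteq B$ is a move at $s\oplus A$. For $B'=B$ this holds by definition. For $\emptyset\ne B'\subsetneq B$ we have $s\oplus B'\notin R$, so $(s\oplus A,A,B')$ would be a smaller corner.

Fix the coordinates outside $A\cup B$ as in $s$. Give $A$ to the leader, and give $B$ to the follower with target $s|_B$. The admissible settings are $s|_A$ and its complement. Under the first, the follower can flip all of $B$. Under the second, he can flip nothing. For any $a\in A$ and $b\in B$, this is an $(s_a,s_b)$-sensor. Exchanging the roles of $A$ and $B$ gives an $(s_b,s_a)$-sensor.

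If $R$ is a lattice, then $s$ is not constant on $A\cup B$, since otherwise $s\oplus A\oplus B$ would be the join or meet of $s\oplus A$ and $s\oplus B$. So we can choose $s_a\ne s_b$, which proves the first claim.

If some relation is not a lattice, Lemma A.3 gives a relation $S$ on $U\,\dot\cup\,V$. It consists of $(1_U,0_V)$, $(0_U,1_V)$, and at most one constant tuple. Let $N$ be its projection to one coordinate of $U$ and one of $V$. Then NEQ is a face of $N$, and attaching NEQ to the port of a sensor changes $\tau$.

It remains to obtain both values of $\beta$. If $N=\mathrm{NEQ}$, attach it to the input of any sensor. Otherwise, let $\gamma$ be the value of the constant tuple. Then $S$ itself is a $(\gamma,\gamma)$-sensor, with $U$ owned by the leader and $V$ by the follower. Attach $N(x,x')$ to its input $x'$. Now $x\ne\gamma$ forces $x'=\gamma$, while $x=\gamma$ permits $x'\neq\gamma$. This is a $(1-\gamma,\gamma)$-sensor with input $x$. ∎

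**Theorem 3.5.** *If $\Gamma$ consists of delta-matroids and is neither thin nor rectangular, then CRP($\Gamma$) is NP-hard.*

*Proof.* By Lemma A.4, fixing coordinates of a relation that is not thin gives a ternary relation $T$ and a tuple $t\in\{0,1\}^3$ as follows. Call a coordinate *on* if it differs from $t$, and *off* otherwise. Then $T$ contains the three tuples with exactly one coordinate on, and either

(i) $t\notin T$, or

(ii) $T$ consists of these three tuples and $t$.

In case (i), $T$ is not closed under majority. In case (ii), $t$ has two equal entries, and switching both on gives a join or meet that $T$ lacks. So $\Gamma$ does not consist of lattices, and Lemma 3.4 provides NEQ and all four sensor types.

We transform from Bounded SAT. There is one follower's item for each occurrence of a literal. It appears once in a variable gadget and once, as a port, in a clause gadget.

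*Variable gadget.* Let $T'=T$ in case (i). In case (ii), let $T'$ be the face $T\setminus\{t\}$. Impose $T'(p,q,r)$, where $p$ is the negative occurrence and $q,r$ are the positive ones. In the target, only $p$ is on. Give $p$ weight $\pm1$ so that the follower gains 1 by switching it off. All other weights are zero. To switch $p$ off, he must switch $q$ or $r$ on, and either one suffices.

*Clause gadget.* We build a gadget in which every admissible setting leaves some port open, and each port can be made the only open one. The sensors are chosen so that their ports have the target values required by the variable gadgets.

- For two literals, let one leader's item be the input of two sensors with opposite $\beta$.
- For three literals in case (i), impose $T$ on three leader's items. Each is the input of a sensor whose port is forced open when the item is on. At least one item is on, and each can be the only one.
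- For three literals in case (ii), impose $T(x,x',y)$. The leader's items $x,x'$ feed sensors as in case (i). The follower's item $y$ is off in the target and serves as the third port, with NEQ attached if its target value has to be changed. This port is open exactly when $x$ and $x'$ are both off. The leader may switch on $x$ alone, $x'$ alone, or neither, and then close the other two ports.

Once the leader has moved, open ports can be flipped independently. So the target is optimal if and only if no variable has both its negative port and a positive port open.

Given a satisfying assignment, the leader leaves open just the port of one true literal in each clause, and the target is optimal. Conversely, suppose that the target is an optimal reaction. Set a variable to false exactly when its negative port is open. Then every open port belongs to a true literal, and every clause has an open port. ∎

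Outside the delta-matroids, we obtain completeness in every case.

**Theorem 3.6.** *Suppose that $\Gamma$ is not rectangular and contains a relation that is not a delta-matroid. Then CRP($\Gamma$), RP($\Gamma$), and B($\Gamma$) are NP-complete if $\Gamma$ consists of lattices, and $\Sigma_2^p$-complete otherwise.*

*Proof.* By Lemma A.2, $\mathrm{EQ}_3$ is available, so the follower's items may occur arbitrarily often. Take the corner $(s,A,B)$ from the proof of Lemma 3.4, and fix the coordinates outside $A\cup B$ as in $s$.

*Lattices.* A lattice is defined by constants and implications $x_i\le x_j$. So Factor($\Gamma$) is a maximum-weight closure problem, which is polynomial-time solvable [15]. Hence the three problems are in NP.

Since $s\wedge(s\oplus A)\in R$ and $A$ is minimal, $s$ is constant on $A$. Likewise it is constant on $B$, and we saw that the two values differ. Identifying the coordinates within $A$ and within $B$ therefore makes implication available.

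We transform from Monotone SAT. Each variable becomes a leader's item $x_i$. It is the input of a $(1,0)$-sensor with port $a_i$ and of a $(0,1)$-sensor with port $b_i$.

- For a negative clause $C$, add a forbidden item $z_C$ of weight 1, with $z_C\le a_i$ for all variables $x_i$ of $C$.
- For a positive clause $C$, add a mandatory item $z_C$ of weight $-1$, with $z_C\ge b_i$ for all variables $x_i$ of $C$.

The follower can improve on the target if and only if all ports of some clause are open. A clause violated by $x$ has all its ports forced open. If $x$ satisfies the formula, the leader can close a port of every clause.

*Other languages.* Now NEQ is available. Use equalities and NEQ to make the coordinates of $A$ flip together, and likewise those of $B$. This gives a binary relation with three tuples. Together with NEQ, it makes every clause with two literals available.

We transform from ∃∀-SAT, using the standard encoding of satisfiability by independent sets; compare [12]. Let $\varphi(x,y)$ have $m$ clauses. The follower gets a forbidden item of weight 1 for every occurrence of a literal, and a mandatory item $z$ of weight $m-1$. Two occurrences exclude each other if they are complementary or lie in the same clause. The item $z$ excludes all occurrences.

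Each $x_i$ is a leader's item. It feeds a $(1,0)$-sensor with port $a_i$ and a $(0,0)$-sensor with port $b_i$. Every occurrence of $x_i$ implies $a_i$, and every occurrence of $\neg x_i$ implies $b_i$.

To beat the target, the follower must choose one occurrence from each clause, consistently and without needing a closed port. If $\varphi(x,\cdot)$ is satisfiable, he can do so, because the ports of true literals are forced open. If it is not, the leader closes the ports of all false literals, and he cannot. ∎

**Theorem 3.7.** *Suppose that $\Gamma$ is rectangular, is not 2-affine, and contains a relation that is not a delta-matroid. Then CRP($\Gamma$) is coNP-complete if $\Gamma$ is affine, and DP-complete otherwise.*

*Proof.* Proposition 2.2 gives the upper bounds. By Lemmas A.2 and A.5, $\Gamma$ implements $\mathrm{EQ}_3$ and all linear equations modulo 2. We use the standard encoding of a clause by seven such equations.

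Let $\psi$ have $m$ clauses with three literals each. The follower gets an item $z$ of weight $3m+1$. For each literal $\lambda$ he gets an item $p_\lambda$ of weight zero, subject to $p_\lambda\oplus p_{\neg\lambda}=z$. For each clause and each non-empty subset $L$ of its literals, he gets a *penalty item* of weight $-1$ that must equal
$$z\oplus\bigoplus_{\lambda\in L}p_\lambda .$$
All items are forbidden. The target is feasible and has value 0, and no reaction with $z=0$ is better.

If $z=1$, then $p$ is a truth assignment. A satisfied clause incurs three penalties and a violated clause incurs seven. The value is thus $1-4v$, where $v$ is the number of violated clauses. So the target is optimal if and only if $\psi$ is unsatisfiable.

If $\Gamma$ is not affine, it implements all relations by Lemma A.5. We add the clauses of a second formula $\varphi$ on new leader's items. The result is a yes-instance if and only if $\varphi$ is satisfiable and $\psi$ is not. ∎

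### 3.2 Partial Response Setting

Theorems 3.5 and 3.6 already cover RP($\Gamma$) when $\Gamma$ is not rectangular. We now show that neutral items remove the advantage of rectangularity.

**Theorem 3.8.** *If $\Gamma$ consists of rectangular delta-matroids and is not thin, then RP($\Gamma$) and B($\Gamma$) are NP-complete.*

*Proof.* Both problems are in NP by Theorem 3.3. Take a relation that is not thin. The graph $G$ from the proof of Theorem 3.3 has a component with at least three vertices. So it contains an induced path on three vertices or a triangle. Fix all other coordinates as in $s$.

For an induced path, projecting onto its two ends gives a binary relation $S$ with three tuples. This is a delta-matroid that is not rectangular. Hence CRP($\Gamma\cup\{S\}$) is NP-hard by Theorem 3.5, and it reduces to RP($\Gamma$) by Lemma 2.3.

For a triangle, we obtain a ternary parity equation, say with right-hand side $\pi$. Given leader's items $x_1,\dots,x_k$, add follower's items $y_0,\dots,y_k$ with
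$$y_{j-1}\oplus x_j\oplus y_j=\pi\qquad(j=1,\dots,k).$$
Let $y_0$ be forbidden and the others neutral. For every $x$ there are exactly two reactions, and they are complementary. Set $d(y_j)=w_j$ for $j\ge1$, and $d(y_0)=2\theta-\sum_jw_j$. Then the reaction with $y_0=0$ is optimal if and only if it satisfies $\sum_jw_jy_j\ge\theta$.

Up to fixed flips, the entries $y_1,\dots,y_k$ of this reaction form the vector of prefix sums
$$\sigma(x)=(x_1,\;x_1\oplus x_2,\;\dots,\;x_1\oplus\dots\oplus x_k).$$
By choosing $w$ and $\theta$, we can therefore require $\sigma(x)$ to lie in any given Hamming ball. Since $\sigma$ is a bijection, a ball of radius $k-1$ expresses $x\ne0$. For $k=3$, the ball of radius 1 around $011$ expresses
$$x\in\{100,\,011,\,010,\,001\}.$$

Given an instance of Bounded SAT, create a leader's item for each occurrence of a literal. Impose $x\neq0$ on the occurrences in each clause. Impose the second condition on the occurrences of each variable, with the negative one first. This condition permits the two truth values $100$ and $011$, and it never selects a negative and a positive occurrence together. So the leader succeeds if and only if the formula is satisfiable. ∎

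**Theorem 3.9.** *Under the assumptions of Theorem 3.7, RP($\Gamma$) and B($\Gamma$) are $\Sigma_2^p$-complete.*

*Proof.* Let $\psi(x,y)$ be an instance of ∃∀-SAT with $x=(x_1,\dots,x_n)$. Build the follower's system for $\psi$ as in the proof of Theorem 3.7. For each $i$, add a leader's item $x_i$ and two penalty items, equal to $p_{x_i}\oplus x_i$ and $p_{\neg x_i}\oplus x_i\oplus1$. Lower the weight of $z$ by $n$. Let $z$ be forbidden and all other follower's items neutral.

If $z=0$, exactly one new penalty is paid for each $i$. The best value is then $-n$, attained at $p=0$. If $z=1$, the value is $1-n-4v-2h$, where $v$ counts the violated clauses and $h$ counts the indices with $p_{x_i}\neq x_i$. This exceeds $-n$ if and only if $v=h=0$. Hence some optimal reaction avoids $z$ if and only if $\psi(x,\cdot)$ is unsatisfiable. ∎

This completes the proof of Theorem 3.1.

### 3.3 Parameterized Results and Unbounded Occurrences

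For perfect matchings, the response problem is fixed-parameter tractable in the number of neutral items [1, Corollary 3.9]. We can now say exactly when this happens.

**Corollary 3.10.** *Unless P = NP, RP($\Gamma$) is fixed-parameter tractable with respect to $|I_*|$ if and only if $\Gamma$ is degenerate or consists of relations as in Theorem 3.3.*

*Proof.* In these cases, solve the $2^{|I_*|}$ complete instances obtained by declaring each neutral item mandatory or forbidden. In all other cases, the problem is NP-hard or coNP-hard already for $|I_*|=0$. ∎

Finally, let Csp($\Gamma$) be the variant of Factor($\Gamma$) in which items may occur arbitrarily often, also within one constraint.

**Corollary 3.11.** *The complete response problem for Csp($\Gamma$) is*

- *in P if $\Gamma$ is 2-affine,*
- *coNP-complete if $\Gamma$ is affine but not 2-affine,*
- *DP-complete if $\Gamma$ is rectangular but not affine,*
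- *NP-complete if $\Gamma$ consists of lattices but is not rectangular,*
- *$\Sigma_2^p$-complete otherwise.*

*With neutral items, the second and third cases become $\Sigma_2^p$-complete, and the others do not change.*

*Proof.* These problems reduce to CRP($\Gamma\cup\{\mathrm{EQ}_3\}$) and RP($\Gamma\cup\{\mathrm{EQ}_3\}$) by copying items.

For the converse, consider a class of items tied together by $\mathrm{EQ}_3$ constraints. If it contains both a mandatory and a forbidden item, the answer is no. Otherwise, a class of follower's items is merged into one item, which inherits the total weight and any prescribed value. A class containing a leader's item becomes a constant if some member has a prescribed value, and a single leader's item otherwise. Constants are removed as in Lemma 2.3(a).

The relation $\mathrm{EQ}_3$ is a 2-affine lattice that is neither thin nor a delta-matroid. So Theorem 3.1 gives the list. ∎

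## 4 Conclusion

For every set of Boolean vertex constraints, we have determined whether the complete and the partial response problem are tractable. Table 1 summarizes the results.

| $\Gamma$ | Examples | CRP($\Gamma$) | RP($\Gamma$), B($\Gamma$) | Proof |
|---|---|---|---|---|
| **Degenerate** | paths and cycles; equalities | P | P | 3.2 |
| **Otherwise, only delta-matroids** | | | | |
| rectangular | perfect matchings, $f$-factors, $T$-joins | P | NP-complete | 3.3, 3.8 |
| not rectangular | matchings, edge covers | NP-hard | NP-hard | 3.5 |
| **All remaining languages** | | | | |
| affine | linear codes | coNP-complete | $\Sigma_2^p$-complete | 3.7, 3.9 |
| rectangular, not affine | set partitioning | DP-complete | $\Sigma_2^p$-complete | 3.7, 3.9 |
| not rectangular, only lattices | closures | NP-complete | NP-complete | 3.6 |
| none of these | independent sets, set packing | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete | 3.6 |

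*Table 1: The classification. The examples in the last four rows include $\mathrm{EQ}_3$.*

In one row we prove only NP-hardness. These problems are NP-complete whenever Factor($\Gamma$) is polynomial-time solvable, as it is for matchings and edge covers. We have not shown membership in NP for arbitrary delta-matroids.

Our transformations use weights of both signs, edges with one end, and both mandatory and forbidden items. They therefore do not replace the finer results of [1] on bipartite graphs or on a single prescribed edge. A natural next step is to classify the cases $I_f=I_1$ and $I_f=I_0$ separately, since they already differ for matchings.

## A Appendix

**Lemma A.1.** *Let $R$ be rectangular.*

*(a) If $A\subsetneq C$ are moves at $s\in R$, then so is $C\setminus A$. Hence the moves at $s$ are exactly the non-empty disjoint unions of minimal moves at $s$.*

*(b) If $R$ is closed under $\wedge$, under $\vee$, or under majority, then $R$ is 2-affine.*

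*Proof.* (a) At $s\oplus A$, the sets $A$ and $C\setminus A$ are disjoint moves. Their union leads to $s\oplus(C\setminus A)$. The second statement follows by induction.

(b) Take $s$ to be the least tuple, the greatest tuple, or any tuple, respectively. For moves $A,B$ at $s$, the tuple $s\oplus(A\cap B)$ is then the meet or the join of $s\oplus A$ and $s\oplus B$, or their majority with $s$. So it lies in $R$, and distinct minimal moves at $s$ are disjoint. By (a), $R$ is defined by requiring that the coordinates in each minimal move flip together and that all other coordinates stay fixed. These are equations in at most two variables. ∎

The next lemma is a weighted version of Feder's fan-out argument [4].

**Lemma A.2.** *If $R\in\Gamma$ is not a delta-matroid, then $\mathrm{EQ}_3$ is available. If $R$ is also rectangular, then $\mathrm{EQ}_3$ is implemented.*

*Proof.* Choose $s$, $C$, and $u\in C$ that violate the definition of a delta-matroid, with $|C|$ minimum. Then $|C|\ge3$, and no move $C'\subsetneq C$ at $s$ contains $u$. Fix the coordinates outside $C$ as in $s$. On the remaining tuples $s\oplus C'$, the affine function
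$$|C'|-|C|\cdot[u\in C']$$
is non-negative, and it vanishes exactly for $C'=\emptyset$ and $C'=C$. So $\{s,s\oplus C\}$ is a face.

If $R$ is rectangular, no other tuples remain, so no face is needed. Indeed, by Lemma A.1, a move $C'\subsetneq C$ would give the move $C\setminus C'$, and one of the two would contain $u$.

Projecting onto three coordinates of $C$ gives $x=y=z$ or, up to order, $x=y\ne z$. The latter projects to NEQ, and attaching NEQ to $z$ gives $\mathrm{EQ}_3$. ∎

**Lemma A.3.** *If $R$ is not a lattice, then fixing coordinates yields a relation on $U\,\dot\cup\,V$, with $U,V\neq\emptyset$, that consists of $(1_U,0_V)$, $(0_U,1_V)$, and at most one constant tuple.*

*Proof.* If some $s\in R$ is not constant on some minimal move $A$ at $s$, fix the coordinates outside $A$ as in $s$, and we are done. Assume that this never happens.

By symmetry, let $R$ not be closed under $\vee$. Choose $s,t\in R$ at minimum Hamming distance with $s\vee t\notin R$. Fix the coordinates where they agree, so that $s=(1_U,0_V)$ and $t=(0_U,1_V)$ with $U,V\ne\emptyset$.

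A minimal move $A$ at $s$ lies in $U$ or in $V$. If $A\subseteq V$, then $s\oplus A$ and $t$ are closer and have the same join, a contradiction. If $A\subsetneq U$, then $t'=(s\oplus A)\vee t$ lies in $R$ by minimality. But then $s$ and $t'$ are closer and have the same join, again a contradiction.

So every move at $s$ contains $U$, and symmetrically every move at $t$ contains $V$. Any tuple other than $s$ and $t$ is therefore zero. ∎

**Lemma A.4.** *Let $R$ be a delta-matroid that is not thin. Then there are a tuple $t$ and distinct coordinates $p,q,r$ with $t\oplus p,\ t\oplus q,\ t\oplus r\in R$ such that $t\notin R$, or $t\oplus C\notin R$ for all $C\subseteq\{p,q,r\}$ with $|C|\ge2$.*

*Proof.* An *obstruction* is an inclusion-minimal partial assignment that no tuple of $R$ extends. We first show:

(∗) *If $s\in R$ disagrees with an obstruction $\alpha$ only at $i$, then $s\oplus\{i,j\}\in R$ for every other coordinate $j$ of $\alpha$.*

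By minimality, some $s'\in R$ disagrees with $\alpha$ only at $j$. The move from $s$ to $s'$ contains a move $A\ni i$ with $|A|\le2$. Since $s\oplus A$ does not extend $\alpha$, we have $j\in A$. This proves (∗).

If some obstruction has at least three coordinates, take $s$ and $i$ as in (∗). Then $t=s\oplus i\notin R$ is as required.

Otherwise, all obstructions have at most two coordinates. They define $R$, and $R$ is not thin. So there are obstructions $\{\lambda_p,\lambda_q\}$ and $\{\lambda_p',\lambda_r\}$, written as sets of literals, with $p,q,r$ distinct. If $\lambda_p'=\neg\lambda_p$, then $\{\lambda_q,\lambda_r\}$ is also an obstruction, and it shares a literal with the first. After renaming, we may thus assume that $\lambda_p'=\lambda_p$.

Take $s\in R$ satisfying $\lambda_p$, and put $t=s\oplus p$. Then $t$ violates all three literals, and (∗) gives $t\oplus q,\ t\oplus r\in R$. The two obstructions exclude $t\oplus C$ whenever $p\in C$ and $|C|\ge2$.

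Finally, suppose that $t\oplus\{q,r\}\in R$. The move $\{p,q,r\}$ from this tuple to $s$ contains a move of size at most two that includes $p$. The resulting tuple satisfies $\lambda_p$ and at least one of $\lambda_q,\lambda_r$, a contradiction. ∎

**Lemma A.5.** *Suppose that $\Gamma$ is rectangular, is not 2-affine, and implements $\mathrm{EQ}_3$. Then it implements every linear equation modulo 2. If it is not affine, it implements every relation.*

*Proof.* Let $\Gamma$ be affine, and bring the equations of a relation that is not 2-affine into reduced row echelon form. Some equation contains its pivot and at least two free variables. Keep these three coordinates, fix the other free variables, and project out the other pivots. This gives a ternary parity equation. Fixing one of its coordinates gives NEQ, and chaining these relations gives all equations.

Now let $\Gamma$ not be affine. By Lemma A.1(b), it is not closed under any of $\wedge$, $\vee$, and majority. So it is not Horn, dual Horn, bijunctive, or affine. Schaefer's expressibility theorem [16, Theorem 3.0] states that every Boolean relation is then a projection of a conjunction of constraints over $\Gamma$ with constants. Copying variables with $\mathrm{EQ}_3$ turns this into an implementation. ∎
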